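# Coarse Scores Limit the Connection Between Counterfactual Fairness, Robust Prediction, and Group Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Anthis and Veitch connect counterfactual fairness to robust prediction and to calibration when data are biased by selection on predictors. The Bayes score has all three properties, but deployed scores take only finitely many values. We study how much of the connection survives with $m$ values. First, with a binary protected class, any two of the properties can be achieved with error $O(m^{-2})$, while all three can require error $\Omega(m^{-1.93})$. Second, with three protected groups, the same lower bound holds for calibration alone. With $k$ groups, the optimal exponent tends to $1$ at a rate polynomial in $k$, and $O(\log^3 m)$ groups make naive rounding optimal up to a constant. Third, for every $k\ge3$ we construct a counterfactually fair predictor with error $O(m^{-1-1/(k-1)})$, without smoothness assumptions. The lower bounds apply even to randomized predictors that know the distribution.

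## 1 Introduction

Algorithms that inform lending, medical care, and pretrial release usually report a category rather than a probability. The recidivism tool COMPAS, for example, has ten risk levels [1]. We may want three things from such a score. A person's level should not change if their protected class were different, which is counterfactual fairness [16]. A level should carry the same risk in every group, which is calibration. It should also keep its meaning outside the biased sample on which it was built, which is a form of robust prediction.

Anthis and Veitch [2] identify a causal context, *selection on predictors*, in which these goals agree. They show that the best counterfactually fair predictor remains optimal in the unbiased target distribution. They also state that counterfactual fairness is equivalent to calibration in this context.

However, their argument for calibration conditions on all features unaffected by the protected class, whereas calibration conditions only on the prediction. The difference is harmless for the Bayes score but matters for a score with $m$ levels. Rounding the Bayes score leaves an error of order $1/m$. Under smooth selection, binning leaves only $1/m^2$. One might hope that carefully chosen levels always recover the faster rate. We show that they do for two populations and can fail to do so for three.

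Our contributions are as follows.

1. In the binary setting of [2], we show that the three goals together are polynomially harder to achieve than any two (Theorem 1).
2. We bound the best calibration of a counterfactually fair score for every number of groups. The quadratic rate fails at three groups, and the advantage over rounding disappears at polylogarithmically many (Theorem 2).
3. We give a counterfactually fair predictor that improves polynomially on rounding for every fixed number of groups (Theorem 3).

As a running example, consider a bank that assigns credit grades. Financial records determine the chance of repayment, while both records and protected class affect who becomes a customer. The bank wants grades that ignore protected class, mean the same thing in each group of customers, and remain valid for the general public.

## 2 Related work

Fawkes and Evans [10] and Silva [19] examine the limits of inferring counterfactual fairness from independence conditions. It is well known that thresholding a calibrated score can destroy calibration across groups [5, 7]. Benger and Ligett [4] characterize the binary classifiers that restore it by using group membership, which a counterfactually fair predictor cannot do. Our calibration error is the sufficiency gap of Liu, Simchowitz, and Hardt [17]. Our robustness error follows the idea of calibration across domains of Wald et al. [20].

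The multicalibration literature gives error $O(1/m)$ with $m$ levels [6, 13], which is the best general bound we know of in prior work. Lu, Noarov, and Roth [18] obtain rounding error $O(m^{-2})$ for calibrated multiaccuracy, a weaker requirement that does not control calibration within groups. The closest lower bound is due to Collina, Lu, Noarov, and Roth [8]. They construct $\mathrm{polylog}(m)$ groups for which multicalibration error controls prediction error up to a logarithmic factor. In our setting, a fixed number of groups already gives a polynomial obstruction, and polylogarithmically many give a bound with no logarithmic loss.

We borrow three ideas. Proving calibration by minimax duality is due to Hart [12]. Representing thresholds by a dyadic decomposition followed by random projection appears in [8, 11]. Twisting a curve at many scales comes from the study of vertical curves in the Heisenberg group, by Kozhevnikov [15] and especially by Antonelli and Young [3], who construct such curves with Hausdorff dimension above two. We prove the versions we need directly.

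## 3 Preliminaries and Examples

Let $Y\in\{0,1\}$ be the label and $A\in\{1,\dots,k\}$ the protected class. The features are $X=(Z,W)$, where $Z$ is unaffected by $A$ and $W=W(A)$ may be affected. In [2], these components are $X_A^\perp$ and $X_Y^\perp$. Selection on predictors is the graph

$$Y\longleftarrow Z\longrightarrow \boxed{S}\longleftarrow A\longrightarrow W.$$

**Definition 1.** (Context). In the target distribution $Q$, the variables $Z$ and $A$ are independent. Given $(Z,A)$, the label $Y$ and selection indicator $S$ are independent Bernoulli variables with means $\eta(Z)$ and $s(Z,A)$. The potential values $(W(a))_a$ are independent of $(Z,A,Y,S)$. The training distribution is $P=Q(\cdot\mid S=1)$. Every group has positive probability under $P$, and $P_a=P(\cdot\mid A=a)$.

**Definition 2.** (Counterfactual fairness). An *$m$-level predictor* is a function $f(X,R)$ with at most $m$ values in $[0,1]$, where $R$ is an independent random seed. It is counterfactually fair if, almost surely, $f(Z,W(a),R)$ is the same for all $a$.

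A counterfactually fair predictor equals $f(Z,W(1),R)$, so it is a function of $Z$ and independent noise. Conversely, every function of $(Z,R)$ is counterfactually fair.

**Definition 3.** (Calibration and robustness errors). Let $T=\mathbb E_P[Y\mid f]$ be the training frequency of the label at the reported level. Define

$$\mathrm{Cal}(f)=\mathbb E_P\big|\mathbb E_P[Y\mid f,A]-T\big|,\qquad \mathrm{Rob}(f)=\mathbb E_Q\big|\mathbb E_Q[Y\mid f]-T\big|.$$

Thus $\mathrm{Cal}(f)=0$ exactly when $Y\perp A\mid f$ under $P$, which is calibration as defined in [2]. We use $\mathrm{Rob}$ only when $s$ is bounded away from zero, so that $T$ is also defined under $Q$. The excess squared-error risk in the target distribution is $\mathrm{Exc}(f)=\mathbb E_Q(f-\eta)^2$. All three errors vanish at $f=\eta(Z)$. Throughout, $c$ and $C$ are positive absolute constants that may change between uses.

**Example.** Let $Z$ be uniform on $[0,1]$, with $\eta(z)=z$. Take two equally likely groups, with $s(z,1)=z$ and $s(z,2)=1-z$. If the bank approves customers with $Z>1/2$, then approved customers repay at rate $7/9$ in one group and $2/3$ in the other.

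No other counterfactually fair grading removes the discrepancy. Under $P$, the feature $Z$ is uniform and $P(A=1\mid Z)=Z$. Since $T$ has at most $m$ values, $P(|Z-T|<r)\le2mr$. Therefore

$$\mathrm{Cal}(f)=2\,\mathbb E_P(Z-T)^2\ge2\int_0^{1/(2m)}2r(1-2mr)\,dr=\frac1{6m^2}.\tag{1}$$

So the equivalence with calibration stated in [2] fails for finite-valued predictors. Faithfulness cannot repair it, because faithfulness only excludes independences. What remains is to ask how closely the conclusions of [2] can be approximated.

## 4 Counterfactual fairness and robust prediction

With a binary protected class, a score must serve three populations: the two selected groups and the target population. Giving up any one goal reduces this to problems about two populations. Theorem 1 shows that the third population changes the rate.

**Theorem 1.** *Let $k=2$ and $m\ge4$, and suppose $s\ge s_0>0$.*

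1. *In every context, each of the following is achieved by some $m$-level predictor:*
   - *counterfactual fairness and $\mathrm{Cal}\le Cm^{-2}$;*
   - *counterfactual fairness and $\mathrm{Rob}\le Cs_0^{-1}m^{-2}$;*
   - *$\mathrm{Cal}+\mathrm{Rob}\le Cs_0^{-1}m^{-2}$, if the predictor may use $A$.*
2. *In every context, some counterfactually fair $m$-level predictor has $\mathrm{Cal}+\mathrm{Rob}+\mathrm{Exc}\le Cs_0^{-1}m^{-3/2}$.*
3. *There is a single context with $s_0=1/4$ in which, for every $m$, every counterfactually fair $m$-level predictor has*
$$\mathrm{Cal}+\mathrm{Rob}\ge c\,m^{-1.93}.$$

The lower bound makes no demand on accuracy. The bank may randomize, or put very different customers in one grade so that their errors cancel.

To rule out such cancellation, we construct a bounded map $g:[0,1]\to\mathbb R^2$ with the following property. Through each point $g(t)$ there is a line separating all earlier points from all later ones, and $g(z)$ lies at distance at least $c|z-t|^{0.93}$ from that line. One coordinate of $g$ determines the difference between the groups, and the other determines the difference between training and target. For a grade with mean risk $t$, the line gives a combination of the two errors to which every member contributes with the same sign.

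## 5 Counterfactual fairness and group fairness

Protected classes often have more than two values, particularly when attributes are intersected. The best calibration guarantee compatible with counterfactual fairness is

$$\Delta_k(m)=\sup_{\text{contexts with }k\text{ groups}}\ \inf_{\substack{f\text{ counterfactually fair}\\ \text{with at most }m\text{ levels}}}\mathrm{Cal}(f).$$

**Theorem 2.** *Let $m\ge2$ and $\beta_k=\min\{0.93,\ Ck^{-1/3}\log k\}$.*

1. *For two groups, $\Delta_2(m)=\Theta(m^{-2})$.*
2. *For every $k\ge3$, there is $c_k>0$ such that*
$$c_k\,m^{-1-\beta_k}\le\Delta_k(m)\le C\,m^{-1-1/(k-1)}.$$
*One context gives the lower bound for all $m$.*
3. *If $k\ge C\log^3m$, then $\dfrac1{240m}\le\Delta_k(m)\le\dfrac1m$.*

*The lower bounds in parts 2 and 3 use selection probabilities in $[1/3,2/3]$.*

Part 1 is the baseline for the other two. Part 2 shows that the quadratic rate holds only for two groups. It also shows that every fixed number of groups allows an exponent above $1$, but no exponent above $1$ works for every number of groups. When $k$ grows with $m$, rounding can be improved by an unbounded factor if $k=o(\log m)$, and only by a constant factor once $k\ge C\log^3m$.

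A small violation of counterfactual fairness does not avoid these bounds. Let $\mathrm{Flip}(f)$ be the probability under $P$ that $f(Z,W(a),R)$ is not the same for all $a$.

**Corollary 2.1.** *In the contexts giving the lower bounds of Theorem 2, the same bounds hold for $2\,\mathrm{Cal}(f)+4\,\mathrm{Flip}(f)$, for every $m$-level predictor $f$.*

## 6 A counterfactually fair predictor

The improvements over rounding come from one construction. For a population $\nu$, write

$$\mathrm{Err}_\nu(f)=\sum_d\big|\mathbb E_\nu[(Y-d)\mathbf 1\{f=d\}]\big|.$$

**Theorem 3.** *Let $\mu_1,\dots,\mu_k$ be distributions of $(Z,Y)$ with the same regression function $\eta$, and let $\mu=\sum_aw_a\mu_a$ be a mixture of them. For every $m\ge2$, there is an $m$-level function $f$ of $(Z,R)$ such that*

$$\sum_aw_a\mathrm{Err}_{\mu_a}(f)\le Cm^{-2}\qquad\text{if }k=2,$$

$$\sum_aw_a\mathrm{Err}_{\mu_a}(f)+\mathbb E_\mu(f-\eta)^2\le Cm^{-1-1/(k-1)}\qquad\text{if }k\ge3.$$

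The levels combine a uniform grid with quantiles of $\eta$. The assignment probabilities are chosen to minimize the left-hand side, which is a linear program when $Z$ takes finitely many values.

If $Z$ is atomless, randomization is unnecessary. The Dvoretzky–Wald–Wolfowitz theorem [9] replaces a randomized assignment to finitely many levels by a measurable partition that preserves any finite list of integrals on each level.

## 7 Discussion

Selection on predictors aligns counterfactual fairness, robustness, and calibration at the Bayes score. We have shown that the resolution needed to approximate this alignment depends on how many populations the score must serve. In the worst case, error $\varepsilon$ takes order $\varepsilon^{-1/2}$ levels for two populations, polynomially more for three, and nearly $\varepsilon^{-1}$ for many. Demographic parity and equalized odds have no such cost, since both survive any coarsening of a score.

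Several limitations remain. First, we do not determine the exact exponent for fixed $k\ge3$. For three populations it lies between $1.5$ and $1.93$, and for large $k$ its excess over $1$ lies between $1/(k-1)$ and $O(k^{-1/3}\log k)$. Second, the separations are asymptotic, and our constants say little about a ten-level score. Third, the hard selection mechanisms vary irregularly with risk. This is necessary, because binning gives $\mathrm{Cal}=O(m^{-2})$ when the group proportions are fixed Lipschitz functions of $\eta$. Whether real selection mechanisms are this irregular is an empirical question.

## A Proofs

We first prove three lemmas and then the results in order. The proof of Theorem 3 uses none of the other results.

### A.1 Lemmas

For any numbers $t_d$,

$$\mathrm{Cal}(f)\le2\sum_{d,a}\big|\mathbb E_P[(Y-t_d)\mathbf 1\{f=d,A=a\}]\big|.\tag{A.1}$$

Indeed, the sum equals $\mathrm{Cal}(f)$ when $t_d=\mathbb E_P[Y\mid f=d]$. Replacing arbitrary $t_d$ by these values changes the sum by at most $\sum_d|\mathbb E_P[(Y-t_d)\mathbf 1\{f=d\}]|$, which is at most the original sum.

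If $s\ge s_0$, then $Q\le P/s_0$ as distributions of $(X,A,Y,R)$. Hence (A.1) with $t_d=d$ and the triangle inequality give, respectively,

$$\mathrm{Cal}(f)\le2\sum_aP(A=a)\,\mathrm{Err}_{P_a}(f),\qquad \mathrm{Rob}(f)\le\mathrm{Err}_Q(f)+s_0^{-1}\mathrm{Err}_P(f).\tag{A.2}$$

Also, $\mathrm{Err}_\nu(f)$ is convex in $\nu$.

In all lower bounds, $Z$ is uniform on $[0,1]$ under $P$, $\eta(z)=z$, and $f$ is an $m$-level function of $Z$ and independent noise. Call this the *uniform setting*. In it, $T=\mathbb E_P[Z\mid f]$ and

$$P\big(|Z-T|\ge1/(4m)\big)\ge1/2.\tag{A.3}$$

For a bounded Borel vector-valued function $g$, define

$$D_g(f)=\sum_d\big\|\mathbb E_P[(Z-T)g(Z)\mathbf 1\{f=d\}]\big\|_1.$$

**Lemma 1.** *In the uniform setting, every bounded Borel $v$ satisfies*

$$\mathbb E_P\big[(Z-T)\langle v(T),g(Z)-g(T)\rangle\big]\le\sup_t\|v(t)\|_\infty\,D_g(f).$$

*Proof.* On each level of $f$, the variable $T$ is constant and $Z-T$ has mean zero. The term containing $g(T)$ therefore vanishes. Apply Hölder's inequality on each level and sum. ∎

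The next lemma turns a finite ordered configuration into a self-similar one.

**Lemma 2.** *Let $M\ge2$ and $0<\sigma<1$. For $0\le i<M$, let $y_i\in\mathbb R$ and let $x_i,p_i\in\mathbb R^n$ have Euclidean norm at most $\rho$. Put*

$$F_{ij}=y_i-y_j-\langle p_j,x_i-x_j\rangle,\qquad E_{ij}=\frac{\sigma\rho}{1-\sigma}\big(\|p_i-p_j\|+\|x_i-x_j\|\big),$$

*and $\Phi=\max_{i,j}(|F_{ij}|+E_{ij})/(1-\sigma^2)$. Suppose that*

$$\operatorname{sign}(i-j)F_{ij}-E_{ij}>\sigma^2\Phi\qquad\text{for all }i\ne j.\tag{A.4}$$

*Let $\beta=\log(\sigma^{-2})/\log M$. Then there are $\kappa>0$ and bounded Borel maps $g,v:[0,1]\to\mathbb R^{n+1}$ such that*

$$(z-t)\langle v(t),g(z)-g(t)\rangle\ge\kappa|z-t|^{1+\beta}\qquad\text{for all }z,t.\tag{A.5}$$

*Proof.* Write $i\omega$ for the infinite base-$M$ digit sequence with first digit $i$ and remainder $\omega$. Define

$$x(i\omega)=x_i+\sigma x(\omega),\qquad p(i\omega)=p_i+\sigma p(\omega),$$
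$$y(i\omega)=y_i+\sigma\langle p_i,x(\omega)\rangle+\sigma^2y(\omega).$$

Unrolling these recursions gives uniformly convergent series, with $\|x\|,\|p\|\le\rho/(1-\sigma)$. Let

$$F(\omega,\xi)=y(\omega)-y(\xi)-\langle p(\xi),x(\omega)-x(\xi)\rangle.$$

Expanding the definitions gives

$$F(i\omega,j\xi)=F_{ij}+\sigma\langle p_i-p_j,x(\omega)\rangle-\sigma\langle p(\xi),x_i-x_j\rangle+\sigma^2F(\omega,\xi).$$

The two middle terms together have absolute value at most $E_{ij}$. Taking suprema shows that $\sup|F|\le\Phi$. By (A.4), there is then $\kappa>0$ with $\operatorname{sign}(i-j)F(i\omega,j\xi)\ge\kappa$ whenever $i\ne j$. When $i=j$, the identity reads $F(i\omega,i\xi)=\sigma^2F(\omega,\xi)$.

Identify each point of $[0,1]$ with its lexicographically largest base-$M$ expansion. If $z\ne t$ share exactly $l$ initial digits, then $|z-t|\le M^{-l}$, and

$$\operatorname{sign}(z-t)F(z,t)\ge\kappa\sigma^{2l}=\kappa M^{-\beta l}\ge\kappa|z-t|^\beta.$$

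Take $g=(y,x)$ and $v=(1,-p)$. ∎

**Lemma 3.** *For each $k\ge3$, there is a Borel map $g:[0,1]\to[-1,1]^{k-1}$ such that $D_g(f)\ge c_km^{-1-\beta_k}$ for every $m$ and every $f$ in the uniform setting.*

*Proof.* It suffices to obtain (A.5) in dimension at most $k-1$ with $\beta\le\beta_k$. We can then rescale $g$, pad it with zeros, and apply Lemma 1 and (A.3). We give two configurations.

*A planar configuration.* Take $n=1$, $M=640$, $\sigma=1/20$, and $\rho=\sqrt2$. With $\theta_i=i/16$, set

$$x_i=\sqrt2\cos\theta_i,\qquad p_i=\sqrt2\sin\theta_i,\qquad y_i=\theta_i+\sin\theta_i\cos\theta_i.$$

For $\tau=\theta_i-\theta_j$, the addition formulas give

$$F_{ij}=\tau+\sin\tau-(1-\cos\tau)\sin(\theta_i+\theta_j).$$

For $i\ne j$, let $u=|\tau|\in[1/16,40)$. Then

$$\operatorname{sign}(i-j)F_{ij}\ge\varphi(u):=u+\sin u+\cos u-1,\qquad |F_{ij}|\le u+1+\sqrt2.$$

Since $|p_i-p_j|+|x_i-x_j|\le4|\sin(u/2)|$,

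$$E_{ij}\le\frac{2\sqrt2}{19}\min\{u,2\}\le0.15\min\{u,2\}.$$

Thus $\Phi\le42.8/(1-1/400)<43$, and $\sigma^2\Phi<0.11$. We check (A.4) in two ranges.

- For $1/16\le u\le1$, we have $\varphi(u)\ge2u-u^2$, so $\varphi(u)-E_{ij}\ge1.85u-u^2$. This concave function exceeds $0.11$ at both endpoints.
- For $u\ge1$, we have $\varphi(u)>0.7$, so $\varphi(u)-E_{ij}>0.4$. Indeed, $\varphi\ge1$ on $[1,\pi/2]$, it decreases to $\pi-2$ on $[\pi/2,\pi]$, and it is at least $\pi-1-\sqrt2$ thereafter.

Lemma 2 gives (A.5) in dimension two with $\beta=\log400/\log640<0.93$.

*A higher-dimensional configuration.* Let $M=2^L$ and write each index with $L$ bits. Use one coordinate for each binary string of length less than $L$. Let $a_i$ be the indicator vector of the prefixes of $i$ followed by a $1$, and $b_i$ that of the prefixes followed by a $0$. Then $\langle a_i,b_j\rangle=\mathbf 1\{i>j\}$. The vectors $\tilde x_i=(a_i,b_i)$ and $\tilde p_j=(-b_j,a_j)$ have squared norm $L$ and satisfy

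$$\langle\tilde p_j,\tilde x_i\rangle=-\operatorname{sign}(i-j).$$

The Johnson–Lindenstrauss lemma [14], in its inner-product form, maps any $N$ vectors linearly into dimension $O(\epsilon^{-2}\log N)$ while changing each inner product by at most $\epsilon$ times the product of the norms. Apply it with $\epsilon=1/(4L)$. We obtain $x_i,p_i\in\mathbb R^n$ with $n=O(L^3)$ and all inner products, including squared norms, preserved within $1/4$.

Take $y_i=0$, $\rho=\sqrt{2L}$, and $\sigma=1/(64L)$. For $i\neq j$, we have $\operatorname{sign}(i-j)F_{ij}\in[1/2,3/2]$ and $E_{ij}\le8/63$. Hence $\Phi<2$ and (A.4) holds. The exponent is $\beta=2\log_2(64L)/L$.

For large $k$, choosing $L=\lfloor ck^{1/3}\rfloor$ gives $n+1\le k-1$ and $\beta\le Ck^{-1/3}\log k$. The planar configuration covers the remaining $k$ after enlarging $C$. ∎

### A.2 Proof of Theorem 1

*Part 1.* Apply Theorem 3 with equal weights and use (A.2). For the first claim, use the pair $(P_1,P_2)$. For the second, use $(P,Q)$. For the third, construct a predictor $f_a$ with $\lfloor m/2\rfloor$ levels for each pair $(P_a,Q)$, and report $f_A$. Since $A$ is independent of $(Z,Y)$ under $Q$, convexity gives $\mathrm{Err}_Q(f_A)\le\sum_aQ(A=a)\,\mathrm{Err}_Q(f_a)$. Likewise, $\mathrm{Err}_P(f_A)\le\sum_aP(A=a)\,\mathrm{Err}_{P_a}(f_a)$.

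*Part 2.* Apply Theorem 3 to $(P_1,P_2,Q)$ with equal weights. Use (A.2), convexity, and $\mathrm{Exc}(f)\le3\,\mathbb E_\mu(f-\eta)^2$.

*Part 3.* Take $g=(g_1,g_2)$ from Lemma 3 with $k=3$, and put

$$\pi_1=\frac12+\frac{g_1}6,\qquad \pi_2=1-\pi_1,\qquad q=1+\frac16\Big(g_2-\int_0^1g_2\Big).$$

Under $Q$, let $Z$ have density $q$, let $A$ be uniform, and let $\eta(z)=z$. Set $s(z,a)=\pi_a(z)/q(z)$. Since $\pi_a\in[1/3,2/3]$ and $q\in[2/3,4/3]$, we have $s\in[1/4,1]$.

Under $P$, the feature $Z$ is uniform and $P(A=a\mid Z)=\pi_a(Z)$. For a counterfactually fair $f$, the variable $Z-T$ has mean zero on each level under $P$. Therefore

$$\mathrm{Cal}(f)=D_\pi(f)=\tfrac13D_{g_1}(f),\qquad \mathrm{Rob}(f)=D_q(f)=\tfrac16D_{g_2}(f).$$

Their sum is at least $D_g(f)/6\ge cm^{-1.93}$. ∎

### A.3 Proof of Theorem 2

*Upper bounds.* For parts 1 and 2, apply Theorem 3 with $\mu_a=P_a$ and $w_a=P(A=a)$, and use (A.2). For part 3, round $\eta$ to the nearest midpoint of $m$ equal bins. Each $\mathrm{Err}_{P_a}$ is then at most $1/(2m)$.

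*Lower bounds.* Part 1 is (1). For the others, let $\pi(z)$ be a probability vector with $k\pi_a(z)\in[2/3,4/3]$. Take $Z$ and $A$ uniform under $Q$, with $\eta(z)=z$ and $s(z,a)=k\pi_a(z)/2\in[1/3,2/3]$. Under $P$, the feature $Z$ is uniform and $P(A=a\mid Z)=\pi_a(Z)$. Hence $\mathrm{Cal}(f)=D_\pi(f)$ for every counterfactually fair $f$.

For part 2, take $g$ from Lemma 3. Set $\pi_a=1/k+g_a/(3k^2)$ for $a<k$, and $\pi_k=1-\sum_{a<k}\pi_a$. Then $\mathrm{Cal}(f)\ge D_g(f)/(3k^2)$, as required.

For part 3, let $L=\lceil\log_2m\rceil+3\ge4$. Let $\Theta$ be a mixture of exponential variables, with weight $1/2$ on mean $4m$ and weight $1/(2L)$ on each mean $2^l$, $0\le l<L$. Put $h(u)=\mathbb E\sin(u\Theta)$.

An exponential variable with mean $b$ contributes $bu/(1+b^2u^2)$, so $h\ge0$ on $[0,1]$. For $u\in[1/(4m),1]$, some $2^lu$ lies in $[1,2]$. Thus, in this range,

$$h(u)\ge\frac1{16mu}+\frac1{5L}.$$

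Draw independent copies $\theta_1,\dots,\theta_n$ of $\Theta$, and let $\hat h(u)=n^{-1}\sum_i\sin(\theta_iu)$. Since $\mathbb E\Theta\le8m$, Markov's inequality shows that $\hat h-h$ is $24m$-Lipschitz with probability at least $1/2$. On the grid of spacing $1/(240mL)$, Hoeffding's inequality bounds the probability of any deviation above $1/(10L)$ by

$$2(240mL+1)\,e^{-n/(200L^2)}.$$

This is below $1/2$ for some $n=O(L^3)$. We can therefore fix frequencies with $|\hat h-h|\le1/(5L)$ throughout $[0,1]$. As $\hat h$ is odd,

$$u\hat h(u)\ge\begin{cases}1/(16m),&1/(4m)\le|u|\le1,\\-1/(80m),&|u|<1/(4m).\end{cases}$$

By (A.3), $\mathbb E_P[(Z-T)\hat h(Z-T)]\ge1/(40m)$. Now take

$$g(z)=(\sin\theta_iz,\ \cos\theta_iz)_{i\le n},\qquad v(t)=\tfrac1n(\cos\theta_it,\ -\sin\theta_it)_{i\le n}.$$

Then $\langle v(t),g(z)-g(t)\rangle=\hat h(z-t)$, so Lemma 1 gives $D_g(f)\ge n/(40m)$. Use $4n$ groups with probabilities $(1\pm g_j/3)/(4n)$, for $1\le j\le2n$. This yields

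$$\mathrm{Cal}(f)=\frac{D_g(f)}{6n}\ge\frac1{240m}.$$

For $k>4n$, split groups by independent coin flips. This changes neither the selection probabilities nor $\mathrm{Cal}(f)$. ∎

### A.4 Proof of Corollary 2.1

The predictor $f'=f(Z,W(1),R)$ is an $m$-level function of $Z$ and independent noise, so the lower bounds apply to it. It differs from $f$ with probability at most $\mathrm{Flip}(f)$. Apply (A.1) to $f'$ with $t_d=\mathbb E_P[Y\mid f=d]$, taking $t_d=0$ on null levels. Replacing $f'$ by $f$ changes the sum by at most $2\,\mathrm{Flip}(f)$. Hence $\mathrm{Cal}(f')\le2\,\mathrm{Cal}(f)+4\,\mathrm{Flip}(f)$. ∎

### A.5 Proof of Theorem 3

Let $\pi_a(z)=w_a\,(d\mu_a/d\mu)(z)$, so that $\pi(z)$ lies in the probability simplex. Set $\lambda=0$ if $k=2$ and $\lambda=1$ otherwise.

*The levels.* Let $n=\lfloor m/2\rfloor\ge m/3$. Let $0=d_0<\dots<d_N=1$ consist of the multiples of $1/n$ and one $i/n$-quantile of $\eta(Z)$ under $\mu$ for each $0<i<n$. There are at most $2n\le m$ levels. Each open interval $(d_j,d_{j+1})$ has length at most $1/n$ and contains $\eta(Z)$ with probability at most $1/n$.

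*Duality.* If $K_j(z)$ is the probability of reporting $d_j$, the quantity to be bounded is

$$\mathcal L(K)=\sum_j\big\|\mathbb E_\mu[(\eta-d_j)\pi K_j]\big\|_1+\lambda\sum_j\mathbb E_\mu[(\eta-d_j)^2K_j].$$

Write each norm as a maximum over $v_j\in[-1,1]^k$. As $K$ varies, the expectations range over a bounded convex set in finite dimension. The minimax theorem, applied to its closure, gives

$$\inf_K\mathcal L(K)=\max_v\mathbb E_\mu[\psi(\eta,\pi)],$$

where

$$\psi(u,\pi)=\min_j\,(u-d_j)\,\ell_j(u,\pi),\qquad \ell_j(u,\pi)=\langle v_j,\pi\rangle+\lambda(u-d_j).$$

Fix $v$. The function $\psi$ is continuous and is nonpositive whenever $u$ is a level. Let $J$ index the strips $d_j\le u\le d_{j+1}$ on which $\psi$ has a positive maximum, with $\pi$ ranging over the simplex. For $j\in J$, choose a maximizer $(u_j,\pi^j)$. Then $d_j<u_j<d_{j+1}$ and $\gamma_j:=\ell_j(u_j,\pi^j)\in(0,2]$. On this strip $\psi\le\gamma_j/n$, so

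$$\mathbb E_\mu[\psi]\le n^{-2}\sum_{j\in J}\gamma_j.\tag{A.6}$$

If $i<j$ both belong to $J$, then $u_i<d_j$ and $\psi(u_i,\pi^i)>0$. This forces $\ell_j(u_i,\pi^i)<0$. Let $x_j$ be the first $k-1$ coordinates of $\pi^j$, and let $b_j=(v_{j,a}-v_{j,k})_{a<k}$. Subtracting the two values of $\ell_j$ gives

$$\gamma_j\le\langle b_j,x_j-x_i\rangle+\lambda(u_j-u_i),\tag{A.7}$$

where $\|b_j\|_\infty\le2$ and $\|x_j-x_i\|_1\le2$.

*Two populations.* Split $J$ according to whether $b_j\ge0$. By (A.7), the scalars $x_j\in[0,1]$ are monotone within each class, and consecutive members satisfy $\gamma_j\le2|x_j-x_i|$. Each class contributes at most $4$ to $\sum_j\gamma_j$, including its first member. Now (A.6) gives the claim.

*Three or more populations.* We show that, for $0<\gamma<2$,

$$\#\{j\in J:\gamma_j>\gamma\}\le(70/\gamma)^{k-1}.\tag{A.8}$$

Put $\delta=\gamma/4$ and divide these indices into classes. One class contains those with $\|b_j\|_\infty\le\delta$. Classify each remaining index by:

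- the scale $r\in\{2,1,1/2,\dots\}$ with $r/2<\|b_j\|_\infty\le r$; and
- a point $e$ within $\delta/r$ of $b_j/\|b_j\|_\infty$, from a fixed net of the unit sphere of $\ell_\infty^{k-1}$.

Here $r>\delta$. Covering each facet by a grid gives a net of size at most $2(k-1)(2r/\delta)^{k-2}$. Since $k\ge3$, the sum over scales is geometric, and the number of classes is at most

$$1+4(k-1)(16/\gamma)^{k-2}\le5(32/\gamma)^{k-2}.$$

For consecutive members $i<j$ of the first class, (A.7) gives $\gamma/2\le u_j-u_i$. In a class $(r,e)$, it gives

$$\gamma/2\le\|b_j\|_\infty\langle e,x_j-x_i\rangle+(u_j-u_i).$$

Multiplying by $r/\|b_j\|_\infty\in[1,2)$ yields

$$\gamma/2\le r\langle e,x_j-x_i\rangle+2(u_j-u_i).$$

Over the class, the right-hand sides telescope to at most $2r+2\le6$. Every class therefore has at most $1+12/\gamma\le14/\gamma$ members. This proves (A.8).

By (A.8), the $i$th largest $\gamma_j$ is at most $70\,i^{-1/(k-1)}$. Summing over $i\le m$ gives $\sum_j\gamma_j\le140\,m^{1-1/(k-1)}$. With (A.6),

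$$\inf_K\mathcal L(K)\le1260\,m^{-1-1/(k-1)}.$$

Some $K$ attains at most twice this bound, which completes the proof. ∎
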